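# Tractable Probabilistic Envelopes for Independent Durations and Their Application to Surgery Allocation

Claude

*Autonomous unpublished manuscript*

In this paper, we determine the envelope functions for which surgery allocation under the Probabilistic Enveloping Measure (PEM) can be approximated within a constant factor. Durations are independent and nonnegative, the rooms are given, and the risk level is at most each time limit. An approximation must keep the assignment budget, but it may multiply the time limits and the risk level by a constant. We show that one series test decides the question for every non-increasing envelope. If the test holds and the envelope is efficiently computable, a deterministic polynomial-time approximation exists. If it fails, every constant factor is NP-hard. Thus exponential and Poisson-type envelopes are tractable, whereas Pareto and Gaussian envelopes are not. A second test characterizes the envelopes that reduce, up to a constant factor, to a single linear constraint. Among strictly positive envelopes, only those with exponential decay admit such a reduction with the time limit shifted by just a constant multiple of the risk level.

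*Key words:* enveloping bound; chance constraint; complexity dichotomy; riskiness index; surgery allocation

---

## 1. Introduction

A chance constraint controls one quantile of a loss. An envelope constraint controls all of them. Given a non-increasing function $\beta$, it requires the workload $\tilde S$ of an operating room with time limit $T$ to satisfy

$$\mathbb P(\tilde S>T+k\theta)\le\beta(\theta)\qquad\forall\theta>0. \tag{1}$$

Xu et al. (2012) study optimization under such constraints. Chow et al. (2022) turn the smallest feasible risk level $k$ into a decision criterion, the PEM. They remark that computational tractability should influence the choice of $\beta$. For surgery allocation, they then optimize coherent relatives of the PEM under mean-covariance information. This leaves open which envelopes are tractable for the PEM itself.

We answer this question for independent durations, with no regularity assumption on $\beta$. Even deterministic allocation is NP-hard, so we ask for the guarantee that the deterministic problem enjoys: an allocation within budget, with the limits relaxed by a constant factor. The answer depends on a single function $r_C(\theta)$, which we call the tolerance of the envelope. Our main result, Theorem 3, states that for efficiently computable envelopes, and unless P = NP, a constant factor is attainable exactly when

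$$\sum_{\ell\ge0}\exp\big(-r_C(2^\ell)\big)<\infty\qquad\text{for some }C>1. \tag{2}$$

We also ask when the envelope adds no computational burden at all, in the sense that one linear constraint can replace (1) up to a constant factor. By Theorem 1, this happens exactly when

$$\sum_{\ell\ge0}1/r_C(2^\ell)<\infty\qquad\text{for some }C>1. \tag{3}$$

If the target $T$ may move only by $O(k)$, Theorem 2 shows that a strictly positive envelope must decay exponentially. The linear constraint can then be taken to be a bound on the riskiness index of Aumann and Serrano (2008).

Table 1 illustrates these results. An envelope can be intractable because it is too heavy or because it is too light, and both transitions occur at a triple logarithm.

| $\beta(\theta)$ for large $\theta$ | Constant factor | One linear constraint | Target preserved |
|---|---|---|---|
| $(1+\theta)^{-a}$, $a>0$ | NP-hard | no | no |
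| $\theta^{-\ln\ln\ln\theta}$ | yes | no | no |
| $\theta^{-\ln\ln\theta}$ | yes | yes | no |
| $\exp(-\theta^a)$, $0<a<1$ | yes | yes | no |
| $\exp(-\theta)$ | yes | yes | yes |
| $\exp(-\theta\ln\theta)$ | yes | yes | no |
| $\exp(-\theta^{1+1/\ln\ln\ln\theta})$ | yes | no | no |
| $\exp(-\theta^a)$, $a>1$ | NP-hard | no | no |

**Table 1. Classification of envelope functions, from heavy to light.**

The closest algorithmic work concerns stochastic load balancing. Kleinberg et al. (2000) use truncated logarithmic moment generating functions, known as effective sizes, to handle one probability level. Gupta et al. (2021) obtain a constant factor for expected makespan on unrelated machines. Molinaro (2019) and Ibrahimpur and Swamy (2020, 2022) use effective sizes at several scales to minimize expected norms of the loads, in the last case through vector scheduling. We use the same device. Those papers do not impose a prescribed tail bound at all levels, and we know of no earlier classification of such bounds.

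For vector scheduling in dimension $d$, Harris and Srinivasan (2019) obtain a factor $O(\log d/\log\log d)$. Chekuri and Khanna (2004) and Sandeep (2021) prove lower bounds when $d$ is part of the input. An envelope has infinitely many levels, and a constant relaxation buys a different amount of slack at each. We identify this slack, give a cost-preserving rounding that exploits it, and prove that the rounding succeeds whenever any polynomial-time method can, unless P = NP.

**Notations:** Random variables carry a tilde and are nonnegative. Copies of a random variable are always independent. The envelope $\beta:(0,\infty)\to[0,1)$ is non-increasing, and $N=-\ln\beta$. We call $\beta$ *positive* if it never vanishes. We set $\inf\emptyset=\infty$. Proofs are collected in Appendix A.

## 2. Tolerance of an Envelope Function

We write $\tilde S\in\mathcal E(T,k)$ when (1) holds, so that $\mathrm{PEM}_\beta(T-\tilde S)=\inf\{k:\tilde S\in\mathcal E(T,k)\}$.

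**Definition 1.** For $C>1$ and $\theta>0$, the *tolerance* of $\beta$ is

$$r_C(\theta)=\inf\big\{\nu\ge1:\ \nu\beta(\theta)>\beta(\theta/C)\ \text{ or }\ \beta(\theta)^\nu>\beta(\nu\theta/C)\big\}. \tag{4}$$

To interpret (4), consider a case that lasts $\theta$ with probability $\beta(\theta)$ and takes no time otherwise. Put $\nu$ copies in one room, and stretch the envelope by the factor $C$. The stretched envelope can fail because some copy occurs too often, or because all copies occur together too often. These are the two inequalities in (4). The second requires $\nu>C$, and $r_C$ is non-decreasing in $C$.

These two simple failures turn out to govern arbitrary distributions. For positive $\beta$, put

$$b_\ell=\beta(2^\ell),\qquad p_\ell=-\ln b_\ell,\qquad\lambda_\ell=p_\ell/2^\ell .$$

**Definition 2.** A sequence $s_\ell\ge1$ with $s_\ell\to\infty$ is *admissible* if there is $C=2^c$, with $c\ge1$ an integer, such that for all large $\ell$:

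(A1) $s_\ell b_\ell\le b_{\ell-c}$;

(A2) $\lambda_m\le C\lambda_\ell$ whenever $m>\ell$ and $C2^{m-\ell}<s_\ell$.

By (4), $s_\ell=r_C(2^\ell)$ satisfies (A1) and (A2). For (A2), take $\nu=C2^{m-\ell}$. This sequence is therefore admissible whenever it tends to infinity.

Write $\tilde x^{(\ell)}=\tilde x\,\mathbf 1\{\tilde x\le2^{\ell+1}\}$, and define the weight of a duration at level $\ell$ by

$$w_\ell(\tilde x)=\frac{\mathbb P(\tilde x>2^{\ell+1})}{4b_\ell}+\frac{\ln\mathbb E\exp(\lambda_\ell\tilde x^{(\ell)}/8)}{2p_\ell}.$$

**Proposition 1.** *Let $\beta$ be positive and $(s_\ell)$ admissible. There is an integer $\ell_*$ with the following property. For $T\ge1$, put $\ell_0=\max\{\ell_*,\lceil\log_2T\rceil\}$, $\sigma_{\ell_0}=1$, and $\sigma_\ell=s_{\ell-1}$ for $\ell>\ell_0$. Let $\tilde S$ be a finite sum of independent variables $\tilde x_j$.*

*(a) If $\tilde S\in\mathcal E(T,1)$, then $\sum_jw_\ell(\tilde x_j)\le1$ for all $\ell\ge\ell_0$.*

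*(b) If $K\ge1$ and $\sum_jw_\ell(\tilde x_j)\le K\sigma_\ell$ for all $\ell\ge\ell_0$, then $\tilde S\in\mathcal E(AT,A)$, where $A$ depends only on $\beta$, $(s_\ell)$ and $K$.*

Hence the envelope behaves like a sequence of linear constraints. All but the first may be exceeded by roughly the tolerance at their level. The next lemma shows that no more slack is available. We call a positive $\beta$ *flat* if for every $C>1$ there is $\theta\ge1$ with $\beta(C\theta)>\beta(\theta)/2$.

**Lemma 1.** *Let $\beta$ be positive. The variables below can be chosen to have two-point distributions with rational data.*

*(a) Suppose $\beta$ is flat. For all integers $A,n\ge1$, there is $\tilde v$ such that $1$ plus the sum of $n$ copies of $\tilde v$ lies in $\mathcal E(1,1)$, while the sum of $n+1$ copies does not lie in $\mathcal E(A,A)$.*

*(b) Suppose $\beta$ is not flat. There are an integer $T_0\ge1$ and independent $\tilde v_0,\tilde v_1,\dots$ such that every finite sum of distinct $\tilde v_\ell$ lies in $\mathcal E(T_0,T_0)$. Moreover, for every $A\ge1$ there is $C>1$ such that the sum of $n$ copies of $\tilde v_\ell$ does not lie in $\mathcal E(AT_0,AT_0)$ whenever $2^\ell\ge C$ and $n>r_C(2^\ell)$.*

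### Examples of tolerance

The envelopes below are specified for large $\theta$, and the calculations are in Appendix B.

*Example 1.* The tolerance is bounded for $\beta(\theta)=(1+\theta)^{-a}$ with $a>0$, and for $\beta(\theta)=\exp(-\theta^a)$ with $a>1$. Both tests fail.

*Example 2.* Both tests hold for $\beta(\theta)=\exp(-\theta^a)$ with $0<a\le1$, and for $\beta(\theta)=\exp(-\theta\ln\theta)$.

*Example 3.* Let $\beta(\theta)$ be either $\theta^{-g(\theta)}$ or $\exp(-\theta^{1+1/g(\theta)})$, and let $\gamma>0$. For $g=(\ln\ln\ln\theta)^\gamma$, test (2) holds if and only if $\gamma\ge1$. For $g=(\ln\ln\theta)^\gamma$, test (3) holds if and only if $\gamma\ge1$.

## 3. Optimization with a Single Linear Constraint

We first ask when each uncertain duration can be summarized by one number.

**Definition 3.** The envelope $\beta$ is *linearizable* if there is a constant $A\ge1$ with the following property. For all $T\ge k>0$, there is a function $\varphi$ from distributions to $[0,\infty]$ such that every finite family of independent variables satisfies

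$$\sum_j\tilde x_j\in\mathcal E(T,k)\ \Longrightarrow\ \sum_j\varphi(\tilde x_j)\le1\ \Longrightarrow\ \sum_j\tilde x_j\in\mathcal E(AT,Ak).$$

The linearization is *target preserving* if $\mathcal E(AT,Ak)$ can be replaced by $\mathcal E(T+Ak,Ak)$.

In any model with binary decisions $y_j$, a linearization replaces the envelope constraint on $\sum_j\tilde x_jy_j$ by the knapsack constraint $\sum_j\varphi(\tilde x_j)y_j\le1$. No form is imposed on $\varphi$, so the negative statements below exclude every possible notion of effective size.

**Theorem 1.** *An envelope is linearizable if and only if it satisfies (3).*

The part of (3) that comes from the first inequality in (4) is akin to the criterion of Lorentz (1961) for a Marcinkiewicz space to be an Orlicz space. The second inequality accounts for the accumulation of independent durations.

**Theorem 2.** *An envelope has a target preserving linearization if and only if it vanishes at some finite point, or there are $0<a\le a'<\infty$ with*

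$$e^{-a'\theta}\le\beta(\theta)\le e^{-a\theta}\qquad\forall\theta\ge1. \tag{5}$$

**Remark:** Under (5), the linear constraint in the proof says that the position $T'-\tilde S$ has Aumann–Serrano riskiness at most $2k/a$, where $T'=T+O(k)$. Theorem 2 thus singles out this index, up to constants, as the only additive description of a positive envelope that respects the target.

## 4. Application on Surgery Allocation

There are $I$ rooms and $J$ cases, and each case must be assigned to one room. Assigning case $j$ to room $i$ costs $c_{ij}\ge0$ and takes time $\tilde t_{ij}$. For each room, the durations are independent. Their distributions have finite support and are listed explicitly. The input also contains a budget $B$, a risk level $k>0$, and time limits $T_i\ge k$. All data are rational, and $\beta$ is fixed.

An allocation is *$A$-feasible* if it costs at most $B$ and the workload of each room $i$ lies in $\mathcal E(AT_i,Ak)$. The time limits have to be relaxed, because deterministic durations with very small $k$ already encode bin packing.

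**Assumption 1.** *If $\beta$ is positive, then $\ln\beta(2^\ell)$ can be computed within $2^{-n}$ in time polynomial in $\ell$ and $n$.*

**Theorem 3.** *Let $\beta:(0,\infty)\to[0,1)$ be any non-increasing function.*

*(a) Suppose (2) and Assumption 1 hold. There are a constant $A$, depending only on $\beta$, and a deterministic polynomial-time algorithm that returns an $A$-feasible allocation whenever a $1$-feasible allocation exists.*

*(b) Suppose (2) fails. For every $A\ge1$, it is NP-hard to distinguish instances with a $1$-feasible allocation from instances with no $A$-feasible allocation. This holds even if durations do not depend on the room, all time limits equal $k$, $c_{ij}\in\{0,1\}$, and the distributions come from a finite list that depends only on $\beta$ and $A$.*

### When the series converges

The algorithm solves the linear relaxation given by Proposition 1(a) and rounds the solution.

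**Lemma 2.** *Let $\boldsymbol y\ge\boldsymbol 0$ satisfy $\sum_iy_{ij}=1$ for all $j$. Suppose each room $i$ has finitely many constraints $\sum_jw_{ij\ell}y_{ij}\le1$, all satisfied by $\boldsymbol y$, where $w_{ij\ell}\in[0,1]$ whenever $y_{ij}>0$. Let $d_{i\ell}$ be positive integers, given in unary, with $\sum_\ell2^{-d_{i\ell}}\le1$ for each $i$. For rational data, one can find in deterministic polynomial time an integral assignment $\hat{\boldsymbol y}$, within the support of $\boldsymbol y$ and of no greater cost, such that $\sum_jw_{ij\ell}\hat y_{ij}\le2048\,d_{i\ell}$ for all $i,\ell$.*

The proof combines the slots of Shmoys and Tardos (1993), the digit-by-digit rounding of Lovász et al. (1986), and repeated use of the Lovász Local Lemma in the spirit of Leighton et al. (2001).

### When the series diverges

Divergence supplies many levels with small tolerance.

**Lemma 3.** *Suppose (2) fails. For all $C>1$ and $a\ge1$, there are arbitrarily large integers $s$ such that $r_C(2^\ell)<s$ for more than $\exp(s^a)$ indices $\ell\ge0$.*

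This number of levels is enough to encode an NP-hard problem.

**Lemma 4.** *There is an absolute constant $a\ge1$ such that the following problem is NP-hard for each fixed integer $s\ge2$. Every case $j$ has a set of permitted rooms and a set $D_j\subseteq\{1,\dots,\lfloor\exp(s^a)\rfloor\}$. One must distinguish between:*

*(Yes) in some permitted allocation, the cases in each room have pairwise disjoint sets;*

*(No) in every permitted allocation, some room has $s$ cases whose sets share an element.*

Encoding cliques as coordinates follows Chekuri and Khanna (2004). Using bounded degrees and small intersections to keep the dimension constant follows Sandeep (2021), who does so for vector bin packing.

**Remark:** The classification extends to a distributionally robust model. Suppose each distribution is known only to belong to an explicitly listed finite set, and (1) is required for every independent combination. Replace each $w_\ell(\tilde t_{ij})$ by its maximum over that set. Both parts of Proposition 1 remain valid, because a sum of separate maxima is the maximum of the sum. The proof of Theorem 3(a) is then unchanged, and part (b) already holds for singleton sets.

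## 5. Concluding Remarks

For independent durations, the tolerance of an envelope determines whether surgery allocation admits a constant-factor approximation, and whether the envelope reduces to one linear constraint. Among positive envelopes, only exponential decay also preserves the target.

The constants in our algorithm are large, so Theorem 3 is a classification and not a practical scheduling method. It takes the rooms as given, since opening costs would make even the deterministic problem contain set cover. Theorems 1 and 2 apply with arbitrary costs and side constraints. We do not treat correlated durations, and our hardness result does not cover identical rooms without assignment costs.

## Appendix A: Proof of statements

### Proof of Proposition 1

Since $s_\ell\to\infty$, (A1) gives $b_\ell\le b_{\ell-c}/2$ for large $\ell$. Hence $\sum_\ell\sqrt{b_\ell}<\infty$. Applying (A2) to the pair $\ell-c-1<\ell$ gives $p_\ell\le2C^2p_{\ell-c-1}$ for large $\ell$. Choose $\ell_*>c$ so that (A1) and (A2) hold from $\ell_*-1$ on, and

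$$b_\ell\le\min\{\tfrac14,\tfrac12b_{\ell-c}\},\quad p_\ell\le2C^2p_{\ell-c-1}\quad(\ell\ge\ell_*),\qquad\sum_{\ell\ge\ell_*}\sqrt{b_{\ell-c-1}}\le1. \tag{6}$$

(a) Fix $\ell\ge\ell_0$ and put $\tau=2^{\ell+1}$. Since $T\le2^\ell$, we have $\mathbb P(\tilde S>\tau)\le b_\ell$. By independence,

$$\sum_j\mathbb P(\tilde x_j>\tau)\le-\ln\prod_j\mathbb P(\tilde x_j\le\tau)\le-\ln(1-b_\ell)\le2b_\ell .$$

Let $\tilde Z=\sum_j\tilde x_j^{(\ell)}$. We use the stopping argument of Hoffmann-Jørgensen (1974). If $\tilde Z>2\tau n$ with $n\ge1$, some partial sum is the first to exceed $\tau$. That partial sum is at most $2\tau$, so the remaining terms add up to more than $2\tau(n-1)$. Conditioning on its index gives

$$\mathbb P(\tilde Z>2\tau n)\le b_\ell\,\mathbb P(\tilde Z>2\tau(n-1)),$$

and therefore $\mathbb P(\tilde Z>2\tau n)\le b_\ell^n$. As $2\tau\lambda_\ell/8=p_\ell/2$ and $b_\ell\le1/4$,

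$$\mathbb E e^{\lambda_\ell\tilde Z/8}\le\sum_{n\ge0}e^{-np_\ell}e^{(n+1)p_\ell/2}\le2e^{p_\ell/2}\le e^{p_\ell}.$$

Each of the two terms of $w_\ell$ thus sums over $j$ to at most $1/2$.

(b) By (A1), for all $\ell\ge\ell_0$,

$$\sum_j\mathbb P(\tilde x_j>2^{\ell+1})\le4Ks_{\ell-1}b_{\ell-1}\le4Kb_{\ell-c-1}. \tag{7}$$

Fix $m\ge\ell_0$. Let $q$ be the least index in $[\ell_0,m]$ such that $\lambda_\ell\ge\lambda_m/C$ for all $\ell\in[q,m]$. If $q>\ell_0$, then $\lambda_m>C\lambda_{q-1}$, and (A2) forces $s_{q-1}\le C2^{m-q+1}$. If $q=\ell_0$, then $\sigma_q=1$. In both cases, $\sigma_q2^q\le2C2^m$.

Put $\mu=\lambda_m/(16C^3)$, which is at most $\lambda_q/8$. By Jensen's inequality,

$$\sum_j\ln\mathbb Ee^{\mu\tilde x_j^{(q)}}\le\frac{8\mu}{\lambda_q}\,2K\sigma_qp_q=16K\mu\sigma_q2^q\le Kp_m .$$

For $q\le\ell<m$, the choice of $q$ and (6) give $\mu2^{\ell+2}\le p_\ell/(4C^2)\le p_{\ell-c-1}/2$. Hence

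$$\mathbb Ee^{\mu\tilde x_j^{(m)}}\le\mathbb Ee^{\mu\tilde x_j^{(q)}}+\sum_{\ell=q}^{m-1}\frac{\mathbb P(\tilde x_j>2^{\ell+1})}{\sqrt{b_{\ell-c-1}}}.$$

We have $\ln(u+v)\le\ln u+v$ for $u\ge1$ and $v\ge0$. Together with (6) and (7), this yields

$$\sum_j\ln\mathbb Ee^{\mu\tilde x_j^{(m)}}\le Kp_m+4K\le5Kp_m .$$

Let $A_1=96KC^3$, so that $\mu A_12^m=6Kp_m$. Markov's inequality and (7) give

$$\mathbb P(\tilde S>A_12^m)\le e^{-Kp_m}+4Kb_{m-c-1}\le5Kb_{m-c-1}.$$

Given $\theta>0$, let $\ell$ be the least index with $\ell\ge\ell_0$ and $2^\ell\ge\theta$. Put $h=\lceil\log_2(5K)\rceil$ and $m=\ell+ch+c+1$. By (6), $5Kb_{m-c-1}\le b_\ell\le\beta(\theta)$. Also $2^\ell\le2^{\ell_*+1}(T+\theta)$. The claim follows with $A=A_12^{ch+c+\ell_*+2}$. Q.E.D.

### Proof of Lemma 1

(a) Put $R=4An$ and $\epsilon=(1-\beta(1))/n$. Choose an integer $h$ with $(1+\epsilon)^h\ge2$, and apply flatness with $C=R^h$. One of the $h$ successive ratios gives $\theta\ge1$ with $\beta(\theta)<(1+\epsilon)b$, where $b=\beta(R\theta)$.

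Take an integer $H\in(2A\theta,4A\theta]$, and define $q$ by $1-(1-q)^n=b$. Then $q\ge b/n$, so

$$1-(1-q)^{n+1}=b+(1-b)q\ge(1+\epsilon)b>\beta(\theta).$$

Decrease $q$ slightly to a rational number for which $1-(1-q)^{n+1}>\beta(\theta)$ still holds. Let $\tilde v$ equal $H$ with probability $q$, and $0$ otherwise.

The sum of $n$ copies is at most $R\theta$ and is nonzero with probability at most $\beta(R\theta)$. This gives the first claim. The sum of $n+1$ copies is at least $H>A(1+\theta)$ with probability greater than $\beta(\theta)$. This gives the second.

(b) There is $C_0=2^{c_0}$, with $c_0\ge1$ an integer, such that $\beta(C_0\theta)\le\beta(\theta)/2$ for all $\theta\ge1$. Let $\tilde v_\ell$ equal $2^\ell$ with a rational probability in $[b_\ell,\min\{1,2b_\ell\}]$, and $0$ otherwise.

A sum $\tilde S$ of distinct $\tilde v_\ell$ can reach $2^m$ only if a term with $\ell\ge m$ is nonzero. Thus

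$$\mathbb P(\tilde S\ge2^m)\le2\sum_{\ell\ge m}b_\ell\le4c_0b_m .$$

Let $C_1=C_0^h$ for an integer $h$ with $2^h\ge4c_0$, and put $T_0=2C_1$. Given $\theta>0$, take the least $m$ with $2^m\ge C_1(1+\theta)$. Then $2^m\le T_0(1+\theta)$ and $4c_0b_m\le\beta(2^m/C_1)\le\beta(\theta)$. Hence $\tilde S\in\mathcal E(T_0,T_0)$.

Now put $C=4AT_0C_0$. Let $\tilde S$ be the sum of $n>r_C(2^\ell)$ copies of $\tilde v_\ell$, where $2^\ell\ge C$. Some $\nu\in[1,n]$ satisfies one of the inequalities in (4).

- Suppose $\nu b_\ell>\beta(2^\ell/C)$. Put $\theta=C_02^\ell/C\ge1$. Then $AT_0(1+\theta)<2^\ell$, and
$$\mathbb P(\tilde S\ge2^\ell)\ge1-e^{-nb_\ell}\ge\tfrac12\min\{1,nb_\ell\}>\tfrac12\beta(2^\ell/C)\ge\beta(\theta).$$
- Suppose $b_\ell^\nu>\beta(\theta)$, where $\theta=\nu2^\ell/C\ge1$. With probability at least $b_\ell^\nu$, the first $\lfloor\nu\rfloor$ copies are all nonzero. In that event, $\tilde S\ge C\theta/2>AT_0(1+\theta)$.

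In both cases, $\tilde S\notin\mathcal E(AT_0,AT_0)$. Q.E.D.

### Proof of Theorem 1

If $\beta(\theta_0)=0$, then $r_C(\theta)=\infty$ for $\theta\ge\theta_0$, so (3) holds. Essential suprema add over independent variables. Therefore $\varphi(\tilde x)=\operatorname{ess\,sup}\tilde x/(T+k\theta_0)$ is a linearization, and it is target preserving. From now on, let $\beta$ be positive.

We first prove the "if" direction. Rescale time so that $k=1$. Increase the constant $C$ in (3) to a power of two, and take $s_\ell=r_C(2^\ell)$. With $K=1+\sum_\ell1/s_\ell$, set

$$\varphi=\sum_{\ell\ge\ell_0}\frac{w_\ell}{K\sigma_\ell}.$$

The two implications in Definition 3 follow from the two parts of Proposition 1.

For the "only if" direction, we may take $A$ to be an integer. Suppose $\beta$ is flat. Take $T=k=1$, and apply Lemma 1(a) with $n=2A$. Then $\varphi(1)+n\varphi(\tilde v)\le1<(n+1)\varphi(\tilde v)$, so $(n+1)\varphi(1)<1$. It follows that the constant $2A+1$ lies in $\mathcal E(A,A)$, which fails at $\theta=1$.

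Hence $\beta$ is not flat. Take $T=k=T_0$. By Lemma 1(b), $\sum_\ell\varphi(\tilde v_\ell)\le1$. For $2^\ell\ge C$, using $\lfloor r_C(2^\ell)\rfloor+1$ copies gives $\varphi(\tilde v_\ell)>1/(2r_C(2^\ell))$. This proves (3). Q.E.D.

### Proof of Theorem 2

Vanishing envelopes were treated above. Let $\beta$ be positive, and let $k=1$.

Suppose (5) holds. Put $\mu=a/2$ and $T'=T+1+(\ln2)/\mu$, and define $\varphi(\tilde x)=\ln\mathbb Ee^{\mu\tilde x}/(\mu T')$. If $\tilde S=\sum_j\tilde x_j\in\mathcal E(T,1)$, then $\mathbb P(\tilde S-T-1>x)\le e^{-ax}$ for $x\ge0$. Hence $\mathbb Ee^{\mu(\tilde S-T-1)}\le2$, which is the inequality $\sum_j\varphi(\tilde x_j)\le1$. Conversely, this inequality gives

$$\mathbb P\big(\tilde S>T'+a'(1+\theta)/\mu\big)\le e^{-a'(1+\theta)}\le\beta(1+\theta)\le\beta(\theta).$$

So $\varphi$ is target preserving.

Now suppose that a target preserving linearization exists, with an integer constant $A$. Then (3) holds by Theorem 1, and so $\beta(\theta)\to0$. Put $D=2A+1$. For an integer $T\ge1$, let $\varphi$ be the corresponding function and let $u=\varphi(1)$. The constant $T$ lies in $\mathcal E(T,1)$, and $T+D$ does not lie in $\mathcal E(T+A,A)$. Thus

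$$Tu\le1<(T+D)u. \tag{8}$$

*The envelope cannot decay faster than exponentially.* Fix $z\ge4D$ and an integer $n\ge1$, and take $T=nD$. Let $\tilde x$ equal $z$ with probability $\beta(z)$, and $0$ otherwise. Since $\tilde x+T\in\mathcal E(T,1)$, (8) gives $\varphi(\tilde x)\le1-Tu\le Du\le1/n$. The sum of $n$ copies therefore lies in $\mathcal E(nD+A,A)$.

As $nz>nD+A+nz/2$, we obtain $\beta(z)^n\le\beta(nz/(2A))$. This holds for every $n$, so

$$\limsup_{\theta\to\infty}N(\theta)/\theta\le2A\,N(z)/z\qquad\forall z\ge4D.$$

Consequently, either (5) holds or $N(\theta)/\theta\to0$.

*The envelope cannot decay more slowly.* Suppose $N(\theta)/\theta\to0$. Choose an integer $z\ge1$ with $\beta(z)<1/4$, and put $G=A+Az+2$. Let $\tilde x$ equal $2G$ with probability $1/4$, and $0$ otherwise. By Hoeffding's inequality, the sum of $n$ copies exceeds $nG+\theta$ with probability at most

$$\exp\Big(-\frac{(nG/2+\theta)^2}{2nG^2}\Big)\le\exp\Big(-\frac n8-\frac\theta{2G}\Big).$$

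For a sufficiently large $n\ge D$, this is at most $\beta(\theta)$ for all $\theta>0$.

Take $T=nG$. Then $\varphi(\tilde x)\le1/n\le(G+1)u$ by (8). So $\tilde x$ and $T-G-1$ unit durations together pass the linear test. Their sum exceeds $T+A+Az$ with probability $1/4>\beta(z)$, a contradiction. Q.E.D.

### Proof of Lemma 2

We use the following result of Chandrasekaran et al. (2013). Consider finitely many events determined by independent fair signs. Suppose their probabilities, conditional on any partial assignment, can be computed in polynomial time. Suppose also that there are $x(E)\in(0,1/2]$ with

$$\mathbb P(E)\le\Big(x(E)\prod_{E'\sim E}(1-x(E'))\Big)^{3/2}, \tag{9}$$

where $E'\sim E$ means that $E'\ne E$ shares a sign with $E$. Then signs avoiding all the events can be found in deterministic polynomial time. This is Theorem 2 of the arXiv version with $\epsilon=1/2$. Its parameter $M$ is polynomially bounded because $x(E)\le1/2$.

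*Blocks.* For each pair $(i,\ell)$, sort the cases with $y_{ij}>0$ by non-increasing $w_{ij\ell}$. Cut the list into consecutive blocks whose mass $\sum y_{ij}$ lies in $[1,2)$, except that the last block may be lighter. The largest weight in any block after the first is at most the fractional load of the preceding block. The largest weights of all the blocks therefore sum to at most $2$. It suffices to assign at most $1024d$ cases of each block to room $i$, where $d=d_{i\ell}$.

*Initial rounding.* Take the least $G\ge1$ with $2^G\ge IJ$, and round every entry down to a multiple of $2^{-G}$. For each case, add the lost mass to the cheapest room in its original support. The cost does not increase, and each block now has mass at most $3$.

*Removing one digit.* For $g=G,\dots,1$, we pass from multiples of $2^{-g}$ to multiples of $2^{-g+1}$. We change the mass of each block by at most $\delta_gd$, where $\delta_g=250(3/4)^{g-1}$. Since $\sum_g\delta_g\le1000$, all masses then stay below $1024d$.

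Each case has an even number of entries that are odd multiples of $2^{-g}$. Pair them arbitrarily. For each pair, a fair sign decides which entry gains $2^{-g}$ and which loses it. A block contains at most one entry of each case. Its change in mass is therefore $2^{-g}$ times a sum of at most $2^{g+10}d$ independent signs.

Let $E$ be the event that this change exceeds $\delta_gd$ in absolute value. Since $\delta_g^22^g/2048\ge56(9/8)^{g-1}\ge7(g+7)$, Hoeffding's inequality gives

$$\mathbb P(E)\le2e^{-7(g+7)d}\le\big(2^{-2d-g-12}\big)^2 .$$

Set $x(E)=2^{-d-g-12}$. A sign affects two rooms, and at most one block per constraint in each. The values of $x$ over the events that it affects sum to at most $2^{-g-11}$. Hence $\sum_{E'\sim E}x(E')\le d/2$. Using $1-x\ge4^{-x}$ on $[0,1/2]$, we get $\prod_{E'\sim E}(1-x(E'))\ge2^{-d}$, and (9) follows.

The conditional probabilities are binomial tails, so suitable signs can be computed. Reversing all signs still avoids every event and negates the change in cost. We use the orientation that does not increase the cost. Zero entries never change, and after the step $g=1$ the solution is integral. Q.E.D.

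### Proof of Lemma 3

Since (2) fails, $\beta$ is positive. Monotonicity of $\beta$ gives

$$r_C(2^\ell)\le r_{2C}(\theta)\qquad\text{whenever }2^\ell\le\theta<2^{\ell+1}. \tag{10}$$

Assume to the contrary that, for all large integers $s$, at most $\exp(s^a)$ indices satisfy $r_C(2^\ell)<s$. Fix an integer $h>a$, and put $C'=(2C)^h$.

Consider $m$ with $2^m\ge C'$ and $r_{C'}(2^m)<n$. Some $\nu\in[1,n)$ satisfies an inequality in (4).

- If $\beta(2^m/C')/\beta(2^m)<\nu$, write this ratio as a product of $h$ ratios $\beta(\theta/(2C))/\beta(\theta)$. One of them is less than $\nu^{1/h}$.
- If $N(\nu2^m/C')/N(2^m)>\nu$, put $R=\nu^{1/h}/(2C)>1$. Write this ratio as a product of $h$ ratios $N(R\theta)/N(\theta)$. One of them exceeds $\nu^{1/h}$.

In both cases, some $\theta\in[2^m/C',n2^m]$ has $r_{2C}(\theta)<n^{1/h}$. By (10), $m$ is within distance $1+\log_2(C'n)$ of an index $\ell\ge0$ with $r_C(2^\ell)<\lceil n^{1/h}\rceil$. Therefore

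$$\#\{m\ge0:r_{C'}(2^m)<n\}=O(\log n)\exp\big(2^an^{a/h}\big).$$

Since $a/h<1$, the series $\sum_m\exp(-r_{C'}(2^m))$ converges, a contradiction. Q.E.D.

### Proof of Lemma 4

A Label Cover instance is a bipartite graph with a map $\pi_{vu}$ from left labels to right labels on each edge $vu$. A labeling satisfies the edge if $\pi_{vu}$ maps the label of $v$ to the label of $u$. For every $\epsilon\in(0,1/2)$, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than an $\epsilon$ fraction of the edges. This holds for biregular graphs whose degrees and label sets have size $\epsilon^{-O(1)}$ (Arora et al. 1998, Raz 1998; see Sandeep 2021, Theorem 2.7).

Take $\epsilon=1/(2s)$, and let $\{1,\dots,L\}$ be the set of left labels. Replace each right vertex by $4sL^34^L$ clones, which does not change the optimal fraction. Let $\Delta$ be the new left degree.

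*Rooms and cases.* The rooms are the right vertices. There is a case $(v,f)$ for each left vertex $v$ and each injection $f$ from $\{1,\dots,L\}$ to the neighbors of $v$. Its permitted rooms are $f(1),\dots,f(L)$. In room $u=f(\alpha)$, it *claims* the label $\pi_{vu}(\alpha)$. Each case shares a permitted room with at most $n_1=\exp(s^{O(1)})$ cases, itself included.

*The sets $D_j$.* A *conflict* is a set of $s$ cases that have a common permitted room and distinct claims there, and no two of which share another permitted room. Two conflicts are *near* if a member of one shares a permitted room with a member of the other.

Each conflict is near at most $sn_1^s$ conflicts, itself included. We can therefore number the conflicts greedily with $sn_1^s\le\exp(s^a)$ numbers, so that distinct near conflicts receive distinct numbers. Let $D_j$ consist of the numbers of the conflicts that contain $j$. For fixed $s$, the construction takes polynomial time.

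*Completeness.* Given a labeling that satisfies all edges, send $(v,f)$ to $f(\alpha_v)$, where $\alpha_v$ is the label of $v$. All claims in a room then agree. If two cases in the same room had intersecting sets, the numbering rule would put them in one conflict. Their claims in their only common room would then differ. So (Yes) holds.

*Soundness.* Suppose (No) fails. Then some permitted allocation places no entire conflict in one room. Put $\eta=4^{-L}/(2L)$. For an edge $vu$ and a left label $\alpha$, call $(v,\alpha,u)$ *heavy* if at least an $\eta$ fraction of the cases $(v,f)$ with $f(\alpha)=u$ are placed in $u$. Call it *light* otherwise. Let $\Lambda_u$ be the set of labels $\pi_{vu}(\alpha)$ over the heavy triples at $u$.

We claim that $|\Lambda_u|<s$. Otherwise, take $s$ heavy triples at $u$ with distinct claims. We select one case placed in $u$ for each triple in turn. The cases already selected have fewer than $sL$ other permitted rooms. A uniform injection with $f(\alpha)=u$ uses one of these rooms with probability at most $sL^2/\Delta<\eta$. The next case can therefore be chosen to avoid them. The selected cases form a conflict placed in $u$, a contradiction.

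Next, fix $v$ and draw $f$ uniformly. The probability that $(v,f)$ is placed in some $f(\alpha)$ with $(v,\alpha,f(\alpha))$ light is at most $L\eta<4^{-L}$. If every label $\alpha$ had at least $\Delta/2$ light neighbors, all $L$ triples would be light with probability at least $(1/2-L/\Delta)^L\ge4^{-L}$. This is impossible, because the case is placed somewhere. Hence some label $\alpha_v$ has more than $\Delta/2$ heavy neighbors.

Give each $v$ the label $\alpha_v$. Give each $u$ a uniform label from $\Lambda_u$, or any label if $\Lambda_u$ is empty. In expectation, more than a $1/(2s)$ fraction of the edges is satisfied. So every instance with optimal fraction below $\epsilon$ is mapped to a (No) instance. Q.E.D.

### Proof of Theorem 3

(a) Rescale time so that $k=1$. If $\beta(\theta_0)=0$ for an integer $\theta_0$, use one constraint per room, with weights $\operatorname{ess\,sup}\tilde t_{ij}/(T_i+\theta_0)$. Discard pairs of weight above $1$, solve the linear relaxation, and apply Lemma 2. Every workload is then at most $2048(1+\theta_0)T_i$ almost surely.

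Now let $\beta$ be positive, and let (2) hold with $C=2^c$.

*A computable admissible sequence.* By Assumption 1, each inequality in (A1) and (A2) can be tested so that it is accepted if true, and rejected if it fails by more than a factor of $2$. For $\ell\ge c$, let $s_\ell$ be the largest integer in $[1,\ell]$ that passes these tests. Put $s_\ell=1$ for $\ell<c$.

For $\ell\ge c$ we have $s_\ell\ge\min\{\ell,\lfloor r_C(2^\ell)\rfloor\}$, so $\sum_\ell e^{-s_\ell}<\infty$. The sequence is admissible with the constant $C^2$, because $2C\le C^2$ and $2b_{\ell-c}\le b_{\ell-2c}$ for large $\ell$. Fix an integer $\kappa$ with $2^{-\kappa}+\sum_\ell2^{-\kappa s_\ell}\le1$.

*The linear program.* Define $\ell_0$ and $\sigma_\ell$ for each room as in Proposition 1. Let $\bar\ell$ be the least integer that is at least every $\ell_0$ and for which $2^{\bar\ell}$ bounds every possible workload. It is polynomial in the input length. For $\ell>\bar\ell$, the total weight of any room is at most $1/16$, so these levels can be omitted.

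For $\ell_0\le\ell\le\bar\ell$, compute a rational $w_{ij\ell}\ge0$ that underestimates $\min\{w_\ell(\tilde t_{ij}),3\}$ by at most $1/J$. This takes polynomial time if the first term is evaluated through its logarithm and the largest exponent is factored out of the second.

Minimize the cost over fractional assignments with $\sum_jw_{ij\ell}y_{ij}\le1$ for these levels, and with $y_{ij}=0$ whenever some $w_{ij\ell}>1$. By Proposition 1(a), every $1$-feasible allocation satisfies these constraints. The optimal value is therefore at most $B$.

*Rounding.* Apply Lemma 2 with $d_{i\ell}=\kappa\sigma_\ell$. The resulting allocation costs at most $B$. In each room, its true weights at level $\ell$ sum to at most $2048\kappa\sigma_\ell+1$. Proposition 1(b), with $K=2048\kappa+1$, shows that it is $A$-feasible.

(b) Since (2) fails, $\beta$ is positive. We may take $A$ to be an integer. In both reductions below, permitted assignments cost $0$, all others cost $1$, and $B=0$.

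Suppose first that $\beta$ is flat. Consider jobs of sizes $1$ and $2$, each with a set of permitted machines. By the reduction of Lenstra et al. (1990), it is NP-hard to decide whether they can be scheduled with makespan at most $2$. Take $\tilde v$ from Lemma 1(a) with $n=2$. Replace a job of size $g$ by a case whose duration is the sum of $g$ copies of $\tilde v$, and set $T_i=k=1$. A schedule of makespan at most $2$ is $1$-feasible. Any other schedule puts at least three copies in one room, so it is not $A$-feasible.

Suppose now that $\beta$ is not flat. Take $T_0$ and $C$ from Lemma 1(b), and $a$ from Lemma 4. Lemma 3, applied with exponent $a+1$, gives an integer $s\ge2$ and distinct indices $\ell(1),\dots,\ell(d)$, where $d=\lfloor\exp(s^a)\rfloor$, such that

$$2^{\ell(e)}\ge C\quad\text{and}\quad r_C(2^{\ell(e)})<s\qquad(e=1,\dots,d).$$

These numbers depend only on $\beta$ and $A$.

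Given an instance of Lemma 4, let case $j$ have duration $\sum_{e\in D_j}\tilde v_{\ell(e)}$, with fresh copies for each case. Set $T_i=k=T_0$. There are at most $2^d$ different distributions, each of constant size.

In a (Yes) instance, some permitted allocation puts at most one copy of each $\tilde v_{\ell(e)}$ in each room. It is $1$-feasible by Lemma 1(b). In a (No) instance, every permitted allocation puts $s$ copies of some $\tilde v_{\ell(e)}$ in one room. By the same lemma, no allocation is $A$-feasible. Q.E.D.

## Appendix B: Mathematical Derivation for Examples 1–3

The two inequalities in (4) read $\ln\nu>N(\theta)-N(\theta/C)$ and $N(\nu\theta/C)>\nu N(\theta)$. If $N(\theta)/\theta$ is eventually non-increasing, the second never holds for large $\theta$.

*Example 1.* For $(1+\theta)^{-a}$, the first inequality gives $r_C\le C^a$. For $\exp(-\theta^a)$ with $a>1$, the second gives $r_C\le C^{a/(a-1)}$.

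*Example 2.* For $\exp(-\theta^a)$ with $a\le1$, we get $r_C(\theta)=\exp((1-C^{-a})\theta^a)$. For $\exp(-\theta\ln\theta)$, the second inequality is $\nu>C\theta^{C-1}$, and the first requires a larger $\nu$ when $\theta$ is large.

*Example 3.* Regard $g$ as a function of $x=\ln\theta$. The derivatives of $xg$ and $x/g$ are $(1+o(1))g$ and $(1+o(1))/g$. Moreover, $g$ changes by a factor $1+o(1)$ when $x$ changes by $O(g)$.

For $N=xg$, only the first inequality matters. For $N=\theta e^{x/g}$, the first requires $\ln\nu>(1-1/C)\theta$. The second requires $x/g$ to increase by more than $\ln C$ between $x$ and $x+\ln(\nu/C)$. In both families, therefore,

$$\ln r_C(\theta)=(1+o(1))\,g(\theta)\ln C .$$

If $g(2^\ell)\sim(\ln\ln\ell)^\gamma$, then $r_C(2^\ell)=(\ln\ell)^{o(1)}$ for $\gamma<1$, and $r_C(2^\ell)\ge(\ln\ell)^{\ln C+o(1)}$ for $\gamma\ge1$. This decides (2). If $g(2^\ell)\sim(\ln\ell)^\gamma$, the same statements hold with $\ell$ in place of $\ln\ell$, which decides (3).
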